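# A Short Proof of Upper and Lower Bounds for the Entropy Rate of Binary Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a stationary binary Markov chain observed through a binary symmetric channel, with both switching probabilities and the crossover probability in $(0,\frac12)$. Assuming that the two filter maps are contractions, Chen, Li and Zhou enclosed its entropy rate between two monotone sequences whose gap decays geometrically. This note obtains the enclosure and the monotonicity together from one chain of inequalities, after which their gap estimate takes one line. A further short computation removes the contraction assumption and improves the rate. The larger slope of the two maps can be replaced by the geometric mean of their slopes, which is always less than 1.

**Key words** Hidden Markov process; Entropy rate; Upper and lower bounds

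## Introduction

The entropy rate of a hidden Markov source is usually computed as a limit of conditional entropies, so one needs to know when the computation may stop. Computable bounds on both sides answer this question. Blackwell [1] expressed the entropy rate through the filter, that is, the conditional law of the hidden state. Birch [2] gave monotone bounds and, for positive transition probabilities, proved their geometric convergence by coupling. Han and Marcus [3] obtained geometric convergence under weaker positivity assumptions using the Hilbert metric, and Travers [4] extended the coupling method. Ordentlich and Weissman [5] bounded the entropy rate in the binary case through the law of the filter.

In 2011, Chen, Li and Zhou [6] bounded the binary entropy rate by minimizing and maximizing over the starting point of the filter. Their proof expands the conditional entropy term by term, and quotes both its convergence and the monotonicity of the filter maps. It then estimates the gap under a contraction assumption, identifies the limits of three sequences, and proves that the bounds are monotone by a separate computation. The enclosure of the entropy rate comes last.

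This note keeps two elementary observations from [6]: the filter maps send $[0,1]$ into itself, and contractions shorten intervals. Comparing a word with all its extensions into the past gives the single chain (2) below. This yields the enclosure and the monotonicity with no contraction assumption, no quoted convergence theorem and no identification of limits. Averaging over the next symbol then removes the assumption from the gap estimate too. Geometric convergence at some rate without that assumption is already known [2, 3]. Here it is obtained for the bounds of [6], at an explicit rate better than theirs, without coupling or the Hilbert metric.

The devices used have precedents. Extending words into the past is the backward iteration of random maps [7], and averaging conditional entropies is standard [8]. Identity (5) is the two-state form of the determinant method in filter stability [9, 10]. McDonald and Yüksel [11] studied contraction of filters in expectation; for the present model their general factor is $2(1-\varepsilon)(1-\pi_{01}-\pi_{10})$, which can exceed 1. No theorem from these papers is needed below.

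## Basic concepts

Let $\{X_k\}_{k\ge0}$ be a stationary Markov chain on $\{0,1\}$ with transition probabilities $\pi_{ab}$, and put $p=P(X_0=0)$. The observation $Z_k$ is $X_k$ flipped with probability $\varepsilon$, the flips being independent of each other and of the chain. Throughout, $0<\varepsilon,\pi_{01},\pi_{10}<\frac12$. The symmetric case $p=\frac12$ used in [6] is included but not assumed.

Write $Z_1^n=Z_1\cdots Z_n$, and $P(w)=P(Z_1^n=w)$ for a binary word $w$ of length $|w|=n$. Logarithms have base 2. The entropy rate and its approximating sequence are

$$h(Z)=\lim_{N\to\infty}\frac{H(Z_1^N)}{N},\qquad H^{(n)}=H(Z_1^{n+1})-H(Z_1^n)=H(Z_{n+1}\mid Z_1^n).$$

Put $\lambda=1-\pi_{01}-\pi_{10}\in(0,1)$. For $x\in[0,1]$ let $t=\pi_{10}+\lambda x\in(0,1)$, and define

$$g_0(x)=(1-\varepsilon)t+\varepsilon(1-t),\quad g_1(x)=1-g_0(x),\quad f_0(x)=\frac{(1-\varepsilon)t}{g_0(x)},\quad f_1(x)=\frac{\varepsilon t}{g_1(x)}.$$

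Each $g_z$ takes values in $(\varepsilon,1-\varepsilon)$, and each filter map $f_z$ sends $[0,1]$ into itself. For $w=z_1\cdots z_n$ let $F_w=f_{z_n}\circ\cdots\circ f_{z_1}$. The empty word gives the identity.

Suppose that, given $Z_1^n=w$, the event $X_n=0$ has probability $x$. Then $X_{n+1}=0$ has probability $t$, and $Z_{n+1}=z$ has probability $g_z(x)$. Once $z$ is observed, Bayes' rule changes $t$ to $f_z(x)$. By induction,

$$x_w:=P(X_n=0\mid Z_1^n=w)=F_w(p),\qquad P(wz)=P(w)\,g_z(x_w).\tag{1}$$

## Upper and lower bounds for the entropy rate

Let $h_b(q)=-q\log q-(1-q)\log(1-q)$ and $\varphi=h_b\circ g_0$. The constant $M=\max_{[0,1]}|\varphi'|$ is finite because $g_0$ stays away from 0 and 1. Let $I_w=F_w([0,1])$. This is a compact interval containing $x_w$, and $|I_w|$ denotes its length. By (1) and the definition of conditional entropy,

$$H^{(n)}=\sum_{|w|=n}P(w)\,\varphi(x_w),$$

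while the bounds of [6] are

$$L^{(n)}=\sum_{|w|=n}P(w)\min_{I_w}\varphi,\qquad U^{(n)}=\sum_{|w|=n}P(w)\max_{I_w}\varphi .$$

**The enclosure.** For any words $v,w$ we have $x_{vw}\in I_{vw}=F_w(I_v)\subseteq I_w$. Hence

$$\min_{I_w}\varphi\le\min_{I_{vw}}\varphi\le\varphi(x_{vw})\le\max_{I_{vw}}\varphi\le\max_{I_w}\varphi .$$

Multiply by $P(vw)$ and sum over $|w|=n$ and $|v|=m-n$. Stationarity gives $\sum_vP(vw)=P(w)$, so

$$L^{(n)}\le L^{(m)}\le H^{(m)}\le U^{(m)}\le U^{(n)}\qquad(m\ge n\ge0).\tag{2}$$

Now $H(Z_1^N)/N$ is the average of $H^{(0)},\dots,H^{(N-1)}$. By (2), all these terms except possibly the first $n$ lie in $[L^{(n)},U^{(n)}]$. Letting $N\to\infty$ gives

$$L^{(n)}\le h(Z)\le U^{(n)}.\tag{3}$$

(This applies to every limit point of $H(Z_1^N)/N$, so the gap estimate below also proves that $h(Z)$ exists.)

**The gap.** Since $\varphi$ is $M$-Lipschitz, (2) and (3) give

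$$|H^{(n)}-h(Z)|\le U^{(n)}-L^{(n)}\le M\sum_{|w|=n}P(w)\,|I_w|.\tag{4}$$

The assumption of [6] is

$$|f_0'(x)|,\ |f_1'(x)|<\delta<1\qquad\text{for all }x\in[0,1].\tag{C}$$

Under (C) each map multiplies lengths by at most $\delta$, so $|I_w|\le\delta^n$ and the right side of (4) is at most $M\delta^n$. This completes the proof of the theorem of [6]. ∎

**Removing the assumption.** The rest of this section is needed only for the stronger result. Put $d=\lambda\varepsilon(1-\varepsilon)>0$. Subtracting fractions gives, for both values of $z$,

$$f_z(y)-f_z(x)=\frac{d\,(y-x)}{g_z(x)\,g_z(y)}.\tag{5}$$

Thus $f_z$ is increasing and $f_z'=d/g_z^2$. Define

$$\rho=\max_{[0,1]}\sqrt{f_0'f_1'}=\max_{[0,1]}\frac{d}{g_0g_1}=\max_{[0,1]}\Big(\frac d{g_0}+\frac d{g_1}\Big),$$

where the last equality uses $g_0+g_1=1$. Since $\varepsilon<g_0<1-\varepsilon$, we have $g_0g_1>\varepsilon(1-\varepsilon)$, and therefore $\rho<\lambda<1$. The first expression shows that $\rho<\delta$ whenever (C) holds.

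Fix $w$, and write $I_w=[a,b]$ and $x=x_w$. Split $I_{wz}=[f_z(a),f_z(b)]$ at $f_z(x)$. The factor $g_z(x)$ in (1) cancels the one in (5), so

$$\sum_{z}P(wz)\,|I_{wz}|=P(w)\sum_z\left(\frac{d\,(b-x)}{g_z(b)}+\frac{d\,(x-a)}{g_z(a)}\right)\le\rho\,P(w)\,|I_w| .$$

Summing over $w$ and inducting from the empty word gives $\sum_{|w|=n}P(w)|I_w|\le\rho^n$. The right side of (4) is therefore at most $M\rho^n$. ∎

## Conclusion

For the stationary binary hidden Markov process with $0<\varepsilon,\pi_{01},\pi_{10}<\frac12$, it has been shown that for every $n\ge0$,

$$L^{(n)}\le L^{(n+1)}\le h(Z)\le U^{(n+1)}\le U^{(n)},$$

$$|H^{(n)}-h(Z)|\le U^{(n)}-L^{(n)}\le M\rho^n,$$

where $M=\max_{[0,1]}|(h_b\circ g_0)'|$ and $\rho=\max_{[0,1]}\sqrt{f_0'f_1'}<1-\pi_{01}-\pi_{10}$. If (C) holds, then $\rho<\delta$. The statement thus contains the theorem of [6], with the same bounding sequences and no loss in the constant.

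The two rates are easy to compare. The smallest value taken by $g_0$ or $g_1$ is $\gamma=\varepsilon+(1-2\varepsilon)\min(\pi_{01},\pi_{10})$. Hence (C) requires $\delta>d/\gamma^2$, whereas $\rho=d/(\gamma(1-\gamma))$. In the example of [6], with $\pi_{01}=\pi_{10}=0.1$ and $\varepsilon=0.01$, this means $\delta>0.679$ and $\rho<0.083$. If $\varepsilon$ is raised to $0.1$, the largest slope is $20/9$ and (C) fails, but the estimate still holds with $\rho=20/41$.
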